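# An Infinite Lower Bound on the Number of Iterations of the Long-Step Primal-Dual Affine-Scaling Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd proved that the primal-dual affine-scaling method, started on the central path of a linear program with $n$ variables, can need order $n^{1/3}$ iterations to divide the duality gap by twenty. We show that with the usual long steps the worst case is infinite. Let each step cover a fixed fraction $\lambda\in(0,1)$ of the distance to the boundary, with either common or separate primal and dual step sizes. For all sufficiently large even $n$ and all $11\le m\le n-11$, there is a problem with real data, $m$ equations and a central starting point on which the entire infinite run removes only a proportion $O(n^{-1/2})$ of the gap. The constants depend only on $\lambda$.

The same holds for prescribed fractions that are at least $4/\sqrt{k}$ at all late iterations $k$. It also holds for symmetric rules whose fractions depend continuously on the data and stay above a constant greater than $1/2$. For common step sizes the order $k^{-1/2}$ is sharp: with fractions $1/\sqrt{k+2}$, the gap tends to zero from every strictly feasible start.

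**Key words:** Linear Programming, Primal-Dual Affine Scaling, Lower Bounds, Nonconvergence.

## 1 Introduction

Among the interior-point methods that followed Karmarkar's algorithm [5], the primal-dual methods have been the most successful. Their short-step versions [6, 11] reduce the duality gap of a problem with $n$ variables by a factor $\exp(t)$ in $O(\sqrt n\,t)$ iterations. Implementations are bolder. They use little centering and move a fixed fraction, such as .995, of the way to the boundary [8]. The simplest model of this practice is the primal-dual affine-scaling method, which uses no centering at all. Monteiro, Adler and Resende [12] showed that it is polynomial when its steps are very short. Mizuno and Nagasawa [10] and Tunçel [17] obtained polynomial bounds with steps controlled by potential functions.

Todd [14] gave a lower bound for this method. He considered any step size rule that treats the primal and dual symmetrically and sees only the current iterate and direction. For $n/50\le m\le 49n/50$ he produced a problem with $m$ equations and a central starting point on which a reduction by $\exp(t)$ takes at least
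$$\min\{n/50,\ .54\,n^{1/3}t^{2/3}-1\}$$
iterations. His leading example of such a rule is the fixed-fraction rule. Todd and Ye [15] extended the order $n^{1/3}$ to long-step methods with centering.

Later lower bounds concern methods that stay in a neighbourhood of the central path. Deza, Nematollahi and Terlaky [4] reached $\sqrt n$ up to logarithmic factors by repeating redundant constraints. Allamigeon et al. [1, 2] obtained bounds exponential in the dimension, for values of $t$ that are themselves exponentially large. All of these bounds are finite.

Outright failure is known for some related algorithms. The *primal* affine-scaling method converges for fractions up to $2/3$ (Tsuchiya and Muramatsu [16]) and can fail for the fraction .999 (Mascarenhas [9]). Muramatsu and Vanderbei [13] showed that primal-dual affine scaling can fail in *semidefinite* programming. Bruin et al. [3] studied chaos in a simplified model of a different primal-dual direction. We know of no earlier linear program on which the fixed-fraction method studied by Todd fails to close the gap.

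Here we show that such linear programs exist for every fraction. Theorem 4.1 replaces Todd's bound by infinity for a class of rules that contains:

- every fixed fraction in $(0,1)$;
- every prescribed sequence of fractions that is eventually at least $4/\sqrt k$;
- every symmetric rule whose fractions are continuous in the data and bounded below by a constant greater than $1/2$.

Rules of the last kind may inspect the whole problem, which is not allowed in [14]. The start is central, $n$ must be large (and even, if the primal and dual step sizes are separate), and $m$ may be any number from $11$ to $n-11$. The gap never falls by even one per cent. In fact the whole run removes a proportion $O(n^{-1/2})$ of it, which is the order that the first step is guaranteed to remove by itself.

Some restriction on the rule is necessary. Theorem 5.1 shows that, with a common step size, the fractions $1/\sqrt{k+2}$ always drive the gap to zero. For short-step or discontinuous rules outside our class we add nothing to Todd's bound.

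Todd spends two fresh variables on each bad iteration, so his construction must end after at most $n/2$ of them. We let a single complementary pair $(x_0,s_0)$ block every step. Its two members take turns and both tend to zero. For this to continue, the remaining variables must stay extremely close to a hypersurface on which their influence on the pair cancels. We build this hypersurface so that successive affine-scaling directions cut chords from it with lengths of order $k^{-2}$, which have a finite sum. A topological argument then provides data for which the ratio test selects these chords with the required accuracy. The use of primal-dual symmetry to equalise the two step sizes comes from [14], and the use of repeated variables as weights is familiar from [4].

Section 2 describes the algorithm and the rules, and reduces our task to a problem of constant size. Section 3 analyses one iteration on that problem. Section 4 joins the iterations together and proves the main theorem. Section 5 treats sharpness and integer data.

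The result concerns the worst case only. The dimension needed for a central start is enormous, and the data are finely tuned.

## 2 Primal-Dual Affine-Scaling Algorithms

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$
A feasible pair $(x,s)$ has duality gap $x^Ts$, and it is *strictly feasible* if $x,s>0$. We write $e$ for the vector of ones and $X,S$ for the diagonal matrices formed from $x,s$. Iteration numbers appear as superscripts on vectors and as subscripts on scalars.

The affine-scaling direction at a strictly feasible pair is the unique $(\xi,\sigma)$ with
$$A\xi=0,\qquad \sigma\in\text{row space of }A,\qquad \frac{\xi_j}{x_j}+\frac{\sigma_j}{s_j}=-1\quad\text{for all }j. \tag{2.1}$$
It depends only on $A$, $x$ and $s$. With $D=X^{1/2}S^{-1/2}$ and $v=(XS)^{1/2}e$, the vectors $-D^{-1}\xi$ and $-D\sigma$ are the orthogonal projections of $v$ onto the null space and the row space of $AD$. Put
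$$\hat\rho_P=\sup\{\rho: x+\rho\xi\ge0\},\qquad \hat\rho_D=\sup\{\rho: s+\rho\sigma\ge0\}.$$
Since $s^T\xi=-\|D^{-1}\xi\|^2$ and $x^T\sigma=-\|D\sigma\|^2$, these numbers are finite unless $\xi=0$ or $\sigma=0$. That happens exactly when $c$ lies in the row space of $A$ or $b=0$. We call such problems *trivial*.

**Algorithm.** Start from a strictly feasible $(x^0,s^0)$. For $k=0,1,\dots$, compute the direction $(\xi^k,\sigma^k)$ and set
$$x^{k+1}=x^k+\rho_P\xi^k,\qquad s^{k+1}=s^k+\rho_D\sigma^k,$$
where, for fractions $\lambda_k,\lambda_k'\in(0,1)$, either
$$\rho_P=\rho_D=\rho_k:=\lambda_k\min\{\hat\rho_P,\hat\rho_D\}\qquad\text{(common steps)} \tag{2.2}$$
or, on nontrivial problems,
$$\rho_P=\lambda_k\hat\rho_P,\qquad \rho_D=\lambda_k'\hat\rho_D\qquad\text{(separate steps)}. \tag{2.3}$$

A rule for separate steps is *symmetric* if $\lambda_k'=\lambda_k$ whenever $(s^k,\sigma^k)=(\Pi x^k,\Pi\xi^k)$ for a permutation matrix $\Pi$. This is so if the two fractions are always equal, and it is so for all the rules admitted in [14].

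**Proposition 2.1** *With common steps, $(x^{k+1})^Ts^{k+1}=(1-\rho_k)(x^k)^Ts^k$. In particular $\rho_k<1$.*

*Proof.* By (2.1), $\xi^T\sigma=0$ and $s^T\xi+x^T\sigma=-x^Ts$. The new gap is positive because the new pair is strictly feasible. □

The *central instance* of $A$ has $b=Ae$, $c=e$ and starting point $x^0=s^0=e$, which lies on the central path and has gap $n$. Let $\mathcal M$ be the open set of $m\times n$ matrices of rank $m$ whose central instance is nontrivial. Whatever information a deterministic rule uses, the fraction it chooses at iteration $k$ on this instance is a function $\lambda_k(A)$. Let $\lambda_k^-$ and $\lambda_k^+$ be its infimum and supremum over $\mathcal M$.

For $K>16$, we call a rule **$K$-long** if each $\lambda_k(\cdot)$ is continuous on $\mathcal M$ and
$$(1-\lambda_k^-)(1+\lambda_k^+)\le 1-\frac{16}{k+K}\qquad\text{for all }k\ge0. \tag{2.4}$$
There are two main examples.

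1. Prescribed fractions with $\lambda_k\ge 4/\sqrt{k+K}$ are $K$-long. Any sequence in $(0,1)$ that is eventually at least $4/\sqrt k$ qualifies for some $K$. A constant fraction $\lambda$ qualifies with $K=16/\lambda^2$.
2. Any continuous rule with all $\lambda_k(A)\ge\lambda>1/2$ is $K$-long with $K=16/(2\lambda-1)$.

The last result of this section turns a small problem with a badly centered start into a central instance.

**Theorem 2.1** *Let $\bar x^0,\bar s^0\in\mathbb R^{\bar n}$ be positive, with $\bar x^0_j\bar s^0_j=\eta^2\nu_j$ for some $\eta>0$ and positive integers $\nu_j$ with sum $\nu$. Let $\bar A=[I,M]$ be $\bar m\times\bar n$, and suppose that the problem with matrix $\bar A$ and feasible pair $(\bar x^0,\bar s^0)$ is nontrivial. Assume either*

*(i) $n=\nu$ and $\bar m\le m\le n-\bar n+\bar m$, or*

*(ii) $n=2\nu$ and $\bar n\le m\le n-\bar n$.*

*Then there is $A\in\mathcal M$, depending continuously on $M$, with the following property. For every sequence of fractions, the common-step algorithm takes the same step sizes on the central instance of $A$ as on $\bar A$ from $(\bar x^0,\bar s^0)$. In case (ii), every symmetric rule for separate steps takes common steps on this central instance.*

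*Proof.* (i) Let $E$ be the $n\times\bar n$ matrix that repeats the $j$th component of a vector $\nu_j$ times. Put $E_P=E(\bar X^0)^{-1}$ and $E_D=E(\bar S^0)^{-1}$. Then
$$E_P\bar x^0=E_D\bar s^0=e,\qquad E_D^TE_P=\eta^{-2}I.$$
Fix a matrix $Z$ with $m-\bar m$ independent rows and $ZE=0$, and let
$$A=\begin{bmatrix}\bar AE_D^T\\ Z\end{bmatrix}.$$
The two blocks have full row rank and orthogonal rows, so $A$ has rank $m$.

If $(\bar\xi,\bar\sigma)$ satisfies (2.1) for $\bar A$ at $(\bar x,\bar s)$, then $(E_P\bar\xi,E_D\bar\sigma)$ satisfies (2.1) for $A$ at $(E_P\bar x,E_D\bar s)$. The ratios $\xi_j/x_j$ and $\sigma_j/s_j$ are merely repeated. Hence $A\in\mathcal M$, and the step sizes agree by induction. This argument uses only that $\bar A$ has full row rank.

(ii) The rows of $\bar B=[-M^T,I]$ form a basis of the null space of $\bar A$. Consider the $\bar n\times2\bar n$ matrix $\operatorname{diag}(\bar A,\bar B)$. At the primal point $(\bar x,\bar s)$ and dual point $(\bar s,\bar x)$, its primal direction is $(\bar\xi,\bar\sigma)$ and its dual direction is $(\bar\sigma,\bar\xi)$. Its common step sizes are therefore those of $\bar A$.

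Apply the construction in (i) to this matrix. Along any common-step run, exchanging the two halves of the coordinates takes $(x^k,\xi^k)$ to $(s^k,\sigma^k)$. Thus $\hat\rho_P=\hat\rho_D$, and a symmetric rule has $\lambda'_k=\lambda_k$. By induction, (2.3) coincides with (2.2). □

## 3 The Inductive Step

Our small problem has five equations and eleven variables, indexed by $1,\dots,5$, $1',\dots,5'$ and $0$. Its matrix is
$$\bar A=[\,I,\ I,\ g\,],\qquad g\in\mathbb R^5.$$
We use common steps and omit the bars on the variables.

The primed variables will be of order $1/\delta$ for a small $\delta>0$. We therefore write step sizes as $\rho=\delta r$ and put
$$z_i=(x_i,\ s_i,\ \delta x_{i'},\ \delta s_{i'}),\qquad z=(z_1,\dots,z_5).$$
For a positive vector $w=(x,s,p,q)\in\mathbb R^4$ define
$$\omega=\frac xs+\frac pq,\qquad \varphi=\frac{p+\delta x}{\omega},\qquad \chi=\frac xs\,\varphi-\delta x,\qquad F=(\chi,-\varphi,-\delta\chi,-\delta\varphi).$$
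These functions are smooth in $(w,\delta)$, including at $\delta=0$.

The first two conditions in (2.1) say that $\xi_i+\xi_{i'}+g_i\xi_0=0$, $\sigma_{i'}=\sigma_i$ and $\sigma_0=\sum_i g_i\sigma_i$. Substituting $\xi_j=-x_j-(x_j/s_j)\sigma_j$ for $j=i,i'$ gives
$$\delta\sigma_i=\delta\sigma_{i'}=-\varphi(z_i)+\frac{g_i\,\delta\xi_0}{\omega(z_i)}. \tag{3.1}$$
Hence $\delta\sigma_0=-a_0+\kappa\,\delta\xi_0$, where
$$a_0=\sum_i g_i\varphi(z_i),\qquad \kappa=\sum_i \frac{g_i^2}{\omega(z_i)}.$$
The last condition in (2.1), for $j=0$, now yields
$$U:=\frac{\delta\xi_0}{x_0}=\frac{a_0-\delta s_0}{s_0+\kappa x_0},\qquad \frac{\delta\sigma_0}{s_0}=-\delta-U. \tag{3.2}$$

The hypersurface mentioned in the introduction is $a_0=0$. When $\xi_0=0$, (3.1) shows that a step moves $z_i$ to $z_i+rF(z_i)$, so we expand along this line. Write $\mathcal Lf=\nabla f\cdot F$, and define $\varphi_0=\varphi,\varphi_1,\varphi_2,\varphi_3$ and $\beta$ by
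$$\begin{aligned}
\varphi(w+rF(w))&=\varphi_0+r\varphi_1+r^2\varphi_2+r^3\varphi_3+O(r^4),\\
\varphi_1(w+rF(w))&=\varphi_1+r\,\mathcal L\varphi_1+r^2\beta+O(r^3).
\end{aligned}$$
Also define $\varphi_4:=\mathcal L\varphi_2$.

**Lemma 3.1** *For $\delta>0$ we have $\mathcal L\varphi_1=3\varphi_2-\frac32\delta\varphi_1-\frac12\delta^2\varphi_0$.*

*Proof.* Consider the symmetric bilinear map
$$[w,t]=(w_1t_2+w_2t_1,\ w_3t_4+w_4t_3).$$
The field $F$ and its derivatives take values in the plane $\{(t_1,t_2,-\delta t_1,\delta t_2)\}$, on which $t\mapsto[w,t]$ is injective. The definitions give $[w,F]=-\frac\delta2[w,w]$. Differentiating once and twice in a fixed direction $t$, we obtain
$$[t,F]+[w,F't]=-\delta[w,t],\qquad 2[t,F't]+[w,F''(t,t)]=-\delta[t,t].$$

Let $F_1=F'F$ and $F_2=\frac12F''(F,F)$. The first identity, with $t=F$ and with $t=F_1$, gives
$$[F,F]=-[w,F_1+\delta F],\qquad [F,F_1]=-[w,F'F_1+\delta F_1].$$
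Insert these in the second identity with $t=F$. By injectivity,
$$F'F_1=F_2-\tfrac32\delta F_1-\tfrac12\delta^2F.$$
Thus $\mathcal LF_1=2F_2+F'F_1=3F_2-\frac32\delta F_1-\frac12\delta^2F$. The second components of $F,F_1,F_2$ are $-\varphi_0,-\varphi_1,-\varphi_2$, and the claim follows. □

Let $\Phi(z)$ be the $5\times5$ matrix with entry $\varphi_j(z_i)$ in row $j=0,\dots,4$ and column $i=1,\dots,5$. We shall work near the point $z^*$ given by
$$z_i^*=\Big(\tfrac{\sqrt5-1}2,\ \tfrac{\sqrt5+1}2,\ i,\ i\Big)\quad(1\le i\le4),\qquad z_5^*=(1,1,5,5).$$

**Lemma 3.2** *For $\delta=0$ the matrix $\Phi(z^*)$ is nonsingular, and $g^*=\Phi(z^*)^{-1}(0,0,0,1,0)^T$ satisfies*
$$\sum_i g_i^*\beta(z_i^*)=1,\qquad \sum_i g_i^*\,\mathcal L\varphi_4(z_i^*)=-80.$$

*Proof.* Let $\delta=0$ and $p=q=h$, and put $u=h/(s+x)$ and $f=(s-x)/(s+x)$. Then $F=(ux,-us,0,0)$ and $\varphi=h(1+f)/2$. Passing from $w$ to $w+rF$ preserves $p=q=h$ and replaces $u$, $f$ and $1-f^2$ by
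$$\frac u{1-ruf},\qquad f-\frac{ru(1-f^2)}{1-ruf},\qquad (1-f^2)\frac{1-r^2u^2}{(1-ruf)^2}.$$
Therefore
$$\varphi_1=-\tfrac12hu(1-f^2),\qquad \varphi_2=uf\varphi_1,\qquad \varphi_3=u^2f^2\varphi_1,$$
and $\varphi_1$ is multiplied by $(1-r^2u^2)/(1-ruf)^3$. In particular $\mathcal Lu=u^2f$, $\mathcal Lf=-u(1-f^2)$ and $\mathcal L\varphi_1=3uf\varphi_1$. It follows that
$$\varphi_4=u^2(5f^2-1)\varphi_1,\qquad \beta=u^2(6f^2-1)\varphi_1=\varphi_3+\varphi_4. \tag{3.3}$$

At $z_i^*$ with $i\le4$ we have $f=1/\sqrt5$ and $u=i/\sqrt5$. There $\varphi_4=0$, and $\varphi_j=C_j\,i^{j+1}$ for $0\le j\le3$, with nonzero constants $C_j$. At $z_5^*$ we have $f=0$ and $\varphi_4\ne0$. So $\Phi(z^*)$ is block triangular, with a scaled Vandermonde block and a nonzero $1\times1$ block. It is nonsingular, and $g_5^*=0$. The first sum in the lemma equals $1$ by (3.3).

At $z_i^*$ with $i\le4$,
$$\mathcal L\varphi_4=-10fu^3(1-f^2)\varphi_1=-8i\,\varphi_3=-8C_3\,i^5.$$
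The definition of $g^*$ says that $\sum g_i^*i^l=0$ for $l=1,2,3$ and that $C_3\sum g_i^*i^4=1$. The polynomial $i(i-1)(i-2)(i-3)(i-4)=i^5-10i^4+\cdots$ vanishes for $i=1,\dots,4$ and has no constant term. Hence $C_3\sum g_i^*i^5=10$, which gives the second sum. □

From now on, $\epsilon\le1/100$ is a positive absolute constant, small enough for the finitely many estimates below, and $0<\delta\le\epsilon$. In this section and the next, constants implied by $O(\cdot)$ are absolute. In particular they do not depend on $\epsilon$.

A *state* is a tuple $(z,x_0,s_0,g)$. When $\|z-z^*\|_\infty\le\epsilon$, Lemma 3.2 allows us to replace $g$ by the coordinates
$$(a_0,a_1,a_2,a_3,a_4)^T=\Phi(z)g.$$
When $a_4>0$ we rescale three of them:
$$\tau=\frac{a_4}{80},\qquad \psi=-\frac{3a_2}{\ell},\qquad \zeta=-\frac{a_1}{\ell^2},\qquad\text{where }\ell=120\tau^2.$$
Thus $(z,x_0,s_0,a_0,\zeta,\psi,a_3,\tau)$ are independent coordinates for the state. The number $\ell$ will be the approximate value of the next $r$, and $\tau$ the approximate sum of all the remaining ones.

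Each iteration has a fraction $\lambda\in(0,1)$ and will be assigned a *type*. The type is primal if $x_0$ is to block the step and dual if $s_0$ is to block it. Put $R=-U$ for primal type and $R=U+\delta$ for dual type. Holding the coordinates other than $a_0$ fixed, let
$$J=\Big\{a_0\in[-\ell^3,\ell^3]:\ \frac{\lambda}{2\ell}\le R\le\frac{2\lambda}{\ell}\Big\},$$
and on $J$ put $\theta=\lambda/(R\ell)$.

**Inductive Hypothesis**

(H1) $\|z-z^*\|_\infty\le\epsilon$, $\ |a_3-1|\le\epsilon$, $\ 0<\tau\le\min\{\epsilon,\lambda\}$, and $0<x_0,s_0\le\epsilon\ell^4$.

(H2) $\zeta\in[1/4,\,2]$ and $\psi\in[.9,\,1.1]$.

(H3) $a_0\in J$.

**Lemma 3.3** *Under (H1) and (H2), $J$ is a closed interval whose endpoints depend continuously on $\lambda$ and the other coordinates, and $a_0=O(\epsilon\ell^3)$ on $J$. The map $a_0\mapsto\theta$ is a bijection from $J$ to $[1/2,2]$. It is increasing for primal type and decreasing for dual type.*

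*Proof.* For $|a_0|\le\ell^3$ we have $g=g^*+O(\epsilon)$. So $\kappa$ lies between two positive constants, and $\partial\kappa/\partial a_0=O(1)$. By (3.2),
$$(s_0+\kappa x_0)\frac{\partial U}{\partial a_0}=1-\frac{(a_0-\delta s_0)\,x_0}{s_0+\kappa x_0}\,\frac{\partial\kappa}{\partial a_0}=1+O(\epsilon)>0.$$
Since $a_0=\delta s_0+U(s_0+\kappa x_0)$, the inequality $|U|\le3/\ell$ forces $a_0=O(\epsilon\ell^3)$. At $a_0=\pm\ell^3$, the number $U$ has the sign of $a_0$. Hence $U$ increases from below $-3/\ell$ to above $3/\ell$. The values of $U$ that define $J$ form a closed subinterval of $[-3/\ell,3/\ell]$. The assertions follow, with continuity supplied by the implicit function theorem. □

**Theorem 3.1** *Suppose the inductive hypothesis holds. Then the common step with fraction $\lambda$ has size $\rho=\delta r$, where $r=\theta\ell$. It multiplies $x_0$ (for primal type) or $s_0$ (for dual type) by $1-\lambda$, and the other of the two by a positive factor less than $1+\lambda$. With $Q=\theta^2-\psi\theta/3-\zeta$, the new state satisfies*
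$$z^+-z=O(r),\qquad a_3^+-a_3=O(r),\qquad \tau^+=\tau-r(1+O(\epsilon)), \tag{3.4}$$
$$a_0^+=\theta\ell^3\,(Q+O(\epsilon)), \tag{3.5}$$
$$\zeta^+=\tfrac23\psi\theta-Q+O(\epsilon), \tag{3.6}$$
$$\psi^+=\psi+\frac{2r}{\tau}\,(\psi-1+O(\epsilon)). \tag{3.7}$$

*Proof.* We first carry out the ratio test. We have $|\delta\xi_0|=|U|x_0\le3\epsilon\ell^3$. By (3.1) and (2.1), the numbers $-\delta\xi_j/x_j$ and $-\delta\sigma_j/s_j$ are $O(1)$ for all $j\ne0$. For $j=0$ they are $R$ and $\delta-R$, in the order determined by the type. Moreover,
$$R\ge\frac{\lambda}{2\ell}\ge\frac1{240\tau}\ge\frac1{240\epsilon}.$$
So $R$ is the largest of all these numbers, and $\rho=\lambda\delta/R=\delta\theta\ell$. The two variables with index $0$ are multiplied by $1-\lambda$ and $1+\lambda-\rho$.

In particular, $|\rho\xi_0|\le x_0=O(r^4)$. By (3.1) and the relations preceding it,
$$z_i^+=z_i+rF(z_i)+O(r^4).$$
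The step does not change $g=g^*+O(\epsilon)$. Taylor's theorem and Lemmas 3.1 and 3.2 therefore give
$$\begin{aligned}
a_0^+&=a_0+ra_1+r^2a_2+r^3a_3+O(r^4),\\
a_1^+&=a_1+r\big(3a_2-\tfrac32\delta a_1-\tfrac12\delta^2a_0\big)+r^2(1+O(\epsilon)),\\
a_2^+&=a_2+ra_4+O(r^2),\\
a_3^+&=a_3+O(r),\\
a_4^+&=a_4-80r(1+O(\epsilon)).
\end{aligned}$$
This proves (3.4). Note that $r/\tau=120\theta\tau=O(\epsilon)$, so $\tau^+>0$ and $\ell^+=\ell(1+O(\epsilon))$.

Now substitute $a_0=O(\epsilon\ell^3)$, $a_1=-\zeta\ell^2$, $a_2=-\psi\ell/3$ and $a_3=1+O(\epsilon)$. The first line becomes (3.5). The second becomes $\zeta^+=\zeta+\psi\theta-\theta^2+O(\epsilon)$, which is (3.6). Since $a_2=-40\psi\tau^2$ and $a_4=80\tau$, the third becomes
$$\psi^+=\Big(\frac{\tau}{\tau^+}\Big)^2\Big(\psi-\frac{2r}\tau+O\Big(\frac{r^2}{\tau^2}\Big)\Big).$$
By (3.4), $(\tau/\tau^+)^2=1+(2r/\tau)(1+O(\epsilon))$, and (3.7) follows. □

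## 4 The Main Result

Theorem 3.1 does not say that the inductive hypothesis is preserved, because $a_0$ and $\psi$ may leave their intervals. We now choose their two initial values so that they never do.

Fix a $K$-long rule. For common steps, put $\nu=n$ and assume $5\le m\le n-6$. For separate steps, assume that the rule is symmetric, $n$ is even and $11\le m\le n-11$, and put $\nu=n/2$. In both cases assume
$$n\ge CK^{16},\qquad C:=3400\,\epsilon^{-36}.$$

**The starting point.** Let
$$W=\lceil16\epsilon^{-34}K^{16}\rceil,\qquad \eta=W^{-1/2},\qquad N=\frac{\nu-1-5W}{55},\qquad \delta=\sqrt{W/N}.$$
Since $CK^{16}\ge200W/\epsilon^2$, we have $\nu\ge100W/\epsilon^2$ and $N\ge\nu/100\ge n/200$. Hence
$$\delta\le\epsilon\sqrt{CK^{16}/n}\le\epsilon. \tag{4.1}$$
Put $\nu_0=1$ and $\nu_1=\dots=\nu_5=W$. Choose integers $\nu_{i'}$ with $|\nu_{i'}-i^2N|\le1$ whose sum is the integer $55N$. The eleven multiplicities then add up to $\nu$.

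Start from $x_0=s_0=\eta$, with $(x_i,s_i)$ as in $z_i^*$, and with $x_{i'}=s_{i'}=\eta\sqrt{\nu_{i'}}$. Then $x_js_j=\eta^2\nu_j$ for every $j$. Also $\delta x_{i'}=\delta s_{i'}=\sqrt{\nu_{i'}/N}$, so
$$\|z^0-z^*\|_\infty\le1/N\le\epsilon^2.$$

To specify $g$, take $\tau=\tau_0:=\epsilon^2/K$, $a_3=1$ and $\zeta=2/3$, and let the remaining two coordinates range over the rectangle
$$\mathcal R=\{(a_0,\psi):\ |a_0|\le\ell_0^3,\ \ .8\le\psi\le1.2\},\qquad \ell_0=120\tau_0^2.$$
Each point of $\mathcal R$ gives a vector $g=g^*+O(\epsilon)$. The small problem is nontrivial, because $s_1\ne s_{1'}$ and $x_1+x_{1'}+g_1x_0>0$. Theorem 2.1 gives a matrix $A\in\mathcal M$, and the rule gives fractions $\lambda_k=\lambda_k(A)$. All of these depend continuously on the point of $\mathcal R$.

**The types.** The types must be the same for all points of $\mathcal R$. Let $\alpha_0=\alpha_0'=1$. If $\alpha_k\ge\alpha_k'$, give iteration $k$ primal type and set
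$$\alpha_{k+1}=(1-\lambda_k^-)\alpha_k,\qquad \alpha'_{k+1}=(1+\lambda_k^+)\alpha'_k.$$
Otherwise give it dual type and exchange the two factors. We claim that
$$\max\{\alpha_k,\alpha_k'\}\le4\pi_k,\qquad \pi_k:=\Big(\frac K{k+K}\Big)^8. \tag{4.2}$$

Let $t_k=8/(k+K)<1/2$. Bernoulli's inequality gives $\pi_{k+1}\ge(1-t_k)\pi_k$. By (2.4), the product $\alpha_k\alpha_k'$ is multiplied by at most $1-2t_k\le(1-t_k)^2$ at each iteration, so $\alpha_k\alpha_k'\le\pi_k^2$. Thus the smaller of the two numbers is at most $\pi_k$, and it becomes at most $2\pi_k\le4\pi_{k+1}$. The larger is multiplied by $1-\lambda_k^-\le1-t_k$. This proves (4.2) by induction.

**A corrected run.** For each point of $\mathcal R$, define an auxiliary sequence of states by doing the following at iteration $k$.

1. Replace $\zeta$ and $\psi$ by the nearest points of their intervals in (H2).
2. Replace $a_0$ by the nearest point of $J$, where $J$ is formed with the fraction $\lambda_k$ and the type of iteration $k$.
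3. Take the common step with fraction $\lambda_k$.

The corrections change $g$ but not the iterate. The fractions remain those of the original matrix $A$. Let $d_k$ be the old value of $a_0$ minus its corrected value, and let $d_k'$ be the same difference for $\psi$.

To see that this sequence is well defined, we verify (H1) by induction. The corrections do not affect (H1), and they enforce (H2) and (H3). Suppose that (H1) held at all iterations $j<k$. Then $60\tau_j^2\le r_j\le240\tau_j^2$, and (3.4) gives
$$r_j\le2(\tau_j-\tau_{j+1}),\qquad 1\le\frac1{\tau_{j+1}}-\frac1{\tau_j}\le250.$$
Consequently
$$\sum_{j<k}r_j\le2\tau_0\le\epsilon^2,\qquad \frac{\epsilon^2}{k+K}\le\tau_k\le\frac1{k+K}. \tag{4.3}$$

By (3.4), both $z-z^*$ and $a_3-1$ are $O(\epsilon^2)$ at iteration $k$, and so are at most $\epsilon$ in size. Next, $\tau_k\le\tau_0\le\epsilon$, and (2.4) gives $\lambda_k\ge16/(k+K)\ge\tau_k$. Finally, Theorem 3.1 gives $0<x_0\le\eta\alpha_k$ and $0<s_0\le\eta\alpha_k'$. By (4.2) and (4.3),
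$$\max\{x_0,s_0\}\le4\eta\pi_k\le\frac{\epsilon^{17}}{(k+K)^8}\le\epsilon\tau_k^8\le\epsilon\ell_k^4.$$
So (H1) holds at iteration $k$. The corrected run is therefore infinite, and by Lemma 3.3 every $d_k$ and $d_k'$ is a continuous function on $\mathcal R$.

**Removing the corrections.** We show that a correction of $\psi$ or $a_0$ forces another, of predictable sign, at the next iteration. This is a shooting argument of the kind formalised by covering relations in dynamical systems [18].

If $d_k'>0$, the corrected $\psi$ is $1.1$, and (3.7) gives $\psi^+>1.1$. If $d_k'<0$, it is $.9$, and $\psi^+<.9$. Hence
$$d_k'\ne0\ \Longrightarrow\ \operatorname{sign}d'_{k+1}=\operatorname{sign}d'_k. \tag{4.4}$$

If $d_k\ne0$, the corrected $a_0$ is an endpoint of $J$, so $\theta$ is $1/2$ or $2$. For $\theta=1/2$, (H2) gives $Q\le-.15$, and then $a_0^+\le-\ell_k^3/20$ by (3.5). For $\theta=2$, it gives $Q\ge1$, and then $a_0^+\ge\ell_k^3$. All points of the next interval $J$ are $O(\epsilon\ell_k^3)$. So $d_{k+1}<0$ in the first case and $d_{k+1}>0$ in the second. By the monotonicity in Lemma 3.3,
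$$d_k\ne0\ \Longrightarrow\ \operatorname{sign}d_{k+1}=\begin{cases}\ \ \operatorname{sign}d_k&\text{if iteration $k$ has primal type,}\\ -\operatorname{sign}d_k&\text{if it has dual type.}\end{cases} \tag{4.5}$$

On the sides $a_0=\pm\ell_0^3$ of $\mathcal R$ we have $\pm d_0>0$, and on the sides $\psi=1\pm.2$ we have $\pm d_0'>0$. Fix $T$. By (4.5), $d_T$ is positive throughout one of the first two sides and negative throughout the other. By (4.4), the same is true of $d_T'$ on the other two sides. The Poincaré–Miranda theorem [7] states that two continuous functions on a rectangle with these sign properties have a common zero.

At such a zero, (4.4) and (4.5) force $d_k=d_k'=0$ for all $k\le T$. The sets of common zeros, for $T=0,1,\dots$, are thus nonempty, compact and nested. Choose a point in their intersection.

At this point $\zeta$ is never corrected either. It starts at $2/3$. For every $k$, the equation $d_{k+1}=0$ gives $a_0^+=O(\epsilon\ell_k^3)$, so $Q=O(\epsilon)$ by (3.5). Then (3.6) places $\zeta^+$ within $O(\epsilon)$ of $[.3,\,1.5]$, and hence in $[1/4,\,2]$.

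No correction is ever made, so $g$ stays constant. The corrected run is therefore the true common-step run on the small problem with fractions $\lambda_k(A)$. By Theorem 2.1, its step sizes are those that the given rule takes on the central instance of $A$. By (4.1) and (4.3),
$$\sum_{k\ge0}\rho_k=\delta\sum_{k\ge0} r_k\le\epsilon^3\sqrt{CK^{16}/n}.$$
Proposition 2.1 and the inequality $\prod(1-\rho_k)\ge1-\sum\rho_k$ now complete the proof of the following theorem.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $K>16$ and $n\ge CK^{16}$. Consider the primal-dual affine-scaling algorithm with a $K$-long rule, and suppose that either*

*(i) the steps are common and $5\le m\le n-6$, or*

*(ii) the steps are separate, the rule is symmetric, $n$ is even and $11\le m\le n-11$.*

*Then there is a matrix $A\in\mathbb R^{m\times n}$ of rank $m$ such that, for $b=Ae$, $c=e$ and $x^0=s^0=e$, the iterates satisfy*
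$$(x^k)^Ts^k>\Big(1-\frac1{100}\sqrt{\frac{CK^{16}}{n}}\Big)(x^0)^Ts^0\ \ge\ .99\,(x^0)^Ts^0\qquad\text{for all }k\ge0.$$
*In particular, no finite number of iterations reduces the duality gap by one per cent.*

For the rule that moves 99.5% of the way to the boundary, we may take $K=17$.

The iterates in our example converge, since $\sum r_k$ is finite and $x_0,s_0\to0$. Their limit is a feasible pair with positive gap.

For prescribed fractions, the large dimension serves only to make the start central. If any strictly feasible start is allowed, the proof gives failure with five equations and eleven variables for common steps. The doubled problem in the proof of Theorem 2.1 gives failure with eleven equations and twenty-two variables for separate steps with $\lambda_k'=\lambda_k$.

## 5 Extensions and Discussion

We first show that the fractions in Theorem 4.1 cannot be allowed to decrease much faster. The argument follows the smallest complementary product, as in the analysis of Monteiro, Adler and Resende [12].

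**Theorem 5.1** *Consider any problem with a strictly feasible start, and let $\mu_k=\min_j x_j^ks_j^k/(x^k)^Ts^k$. With common steps and arbitrary fractions, for every $L\ge1$,*
$$(x^L)^Ts^L\le(x^0)^Ts^0\,\exp\Big(-\sqrt{\mu_0}\,\sum_{k<L}\lambda_k\prod_{i<k}\sqrt{1-\lambda_i^2}\Big).$$
*In particular, the gap tends to zero if $\lambda_k=\gamma/\sqrt{k+K}$ with $0<\gamma\le1$ and $K>1$.*

*Proof.* The description of the direction by projections shows that $|\xi_j/x_j|$ and $|\sigma_j/s_j|$ are at most $\|v\|/v_j\le\mu_k^{-1/2}$. Hence
$$\rho_k\ge\lambda_k\sqrt{\mu_k}. \tag{5.1}$$
The step multiplies $x_j$ and $s_j$ by two factors that are each at least $1-\lambda_k$ and have sum $2-\rho_k$. Their product is at least
$$(1-\lambda_k)(1+\lambda_k-\rho_k)\ge(1-\lambda_k^2)(1-\rho_k).$$
With Proposition 2.1 this gives $\mu_{k+1}\ge(1-\lambda_k^2)\mu_k$. The stated bound follows from (5.1) and $1-\rho_k\le\exp(-\rho_k)$.

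For the particular fractions,
$$\prod_{i<k}(1-\lambda_i^2)\ge\prod_{i<k}\Big(1-\frac1{i+K}\Big)=\frac{K-1}{k+K-1}.$$
The $k$th term of the sum is thus at least $\gamma\sqrt{K-1}/(k+K)$, and the sum diverges. □

Consider common steps with fractions $\gamma/\sqrt{k+K}$, where $\gamma>0$ and $K>\max\{16,\gamma^2\}$. The method closes the gap from every strictly feasible start when $\gamma\le1$, and it fails on some central instance when $\gamma\ge4$. The threshold is therefore of order $k^{-1/2}$, and its constant is located within a factor of four.

Inequality (5.1) also shows that the first common step from a central point removes at least a proportion $\lambda_0/\sqrt n$ of the gap. So, for fixed $K$, the order $n^{-1/2}$ in Theorem 4.1(i) cannot be improved. The same is true in case (ii), because $s^T\xi\le0$ and $x^T\sigma\le0$, so that lengthening either step can only reduce the gap further.

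Our matrix comes from a compactness argument and need not be rational. Integer data still give arbitrarily long delays in a fixed dimension.

**Corollary 5.1** *Let the fractions $\lambda_k=\lambda_k'\in[4/\sqrt{k+K},\,1)$ be prescribed, and let $K$, $m$ and $n$ be as in Theorem 4.1. For every $L$ there is an integer $m\times n$ matrix whose central instance has gap greater than $.99n$ throughout the first $L$ iterations.*

*Proof.* The directions and the numbers $\hat\rho_P,\hat\rho_D$ are continuous in the matrix and the iterate. So the first $L$ iterates are continuous functions of $A\in\mathcal M$. The required strict inequalities hold at the matrix of Theorem 4.1, and hence at a nearby rational matrix. Clearing denominators does not change the iterates. □

For these rules, then, no bound on the number of iterations in terms of $m$, $n$ and $t$ alone is possible, even for integer data and a central start.

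Several questions remain open. We have not found the critical constant between $1$ and $4$, and Theorem 5.1 covers common steps only. We do not know whether rational data can produce an infinite stall. Finally, our construction needs the product $x_0s_0$ to decay much faster than the step sizes. A fixed positive centering parameter works against this, and our results make no claim about methods that use one.
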